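# An Asymptotically Sharp Bound for Computing a Gaussian Polyadic Decomposition with a Known Factor Matrix in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sørensen and De Lathauwer gave an algebraic algorithm for a polyadic decomposition (PD) with one known factor matrix. Their generic bound for $n\times n\times n$ tensors is $2n-2$ terms, whereas a parameter count allows about $n^2/2$. We show that the parameter count is the true limit for large tensors with real Gaussian factors. Let $I,J,K$ grow with bounded ratios and fix $\varepsilon>0$. If $R\le(1-\varepsilon)IJK/(I+J)$, then with high probability all $R$ terms can be computed to any accuracy in polynomial time from the tensor and its third factor matrix. If $R>IJK/(I+J-1)$, no method recovers them. We also bound the conditioning of the problem when only the known factor matrix is Gaussian.

**Key words.** tensor, polyadic decomposition, known factor matrix, Khatri–Rao product, random matrix, message passing

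**AMS subject classifications.** 15A69, 15B52, 68Q25

## 1. Introduction

A polyadic decomposition (PD) writes a tensor as a sum of rank-1 terms. In some applications one factor matrix is available in advance, for instance as the code matrix of a communication system [18]. Sørensen and De Lathauwer [20] showed that this knowledge relaxes the uniqueness conditions and leads to an algebraic algorithm. Their generic bound meets the parameter count when an unknown factor matrix is square and nonsingular. For an $n\times n\times n$ tensor, however, it stops at $2n-2$ terms.

Later algorithms go further. The method of Kothari, Moitra, and Wein [13] handles $(2-\varepsilon)n$ generic terms using a bounded number of slices. Combined with the projection step of [20], it handles about $3n$ terms. Random symmetric tensors can be decomposed in polynomial time up to $n^{3/2}/\operatorname{polylog}n$ terms with no known factor [15, 6]. Larger exponents have been reached in superpolynomial time [23], and there is evidence that they are hard [22]. A Vandermonde factor permits order $n^2$ terms [19], but that method relies on shift invariance.

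We ask how many terms can be computed when the known factor has no such structure. For real Gaussian factor matrices and large dimensions with bounded ratios, the answer is
$$R=(1-o(1))\frac{IJK}{I+J}.$$
Theorem 5.2 gives a polynomial-time algorithm for every fixed fraction below this value, and Proposition 2.2 gives the matching impossibility result. For cubical tensors the threshold is $n^2/2$. This exceeds the count $n^2/3$ beyond which a generic PD with no known factor cannot be unique. The result concerns random factors rather than all generic ones, and the algorithm does not certify uniqueness.

The problem can also be read as demixing $R$ rank-1 matrices. The demixing guarantees of [12, 21] are optimal up to constants and logarithms, but they measure or encode each unknown with its own random matrix. Here each matrix is only multiplied by $K$ scalars. For a single low-rank matrix with Gaussian measurements, replica calculations [17] and experiments [16] indicate that message passing can approach the parameter count. Our first stage borrows the idea of message passing from [7, 2], and its scalar recursion is related to that of [9]. Those analyses do not cover our setting, in which the same matrix $C$ acts on all $IJ$ fibers, so we give a direct proof.

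Section 2 reviews the problem and proves the upper limit on $R$. Section 3 establishes the conditioning result. Section 4 constructs approximate factor matrices, and section 5 refines them to any accuracy. Section 6 lists open questions.

### 1.1. Notation

All arrays are real. The $r$th column of $U$ is $u_r$, and $U_S$ holds the columns indexed by $S$. The symbols $\otimes$, $\odot$, and $\circ$ denote the Kronecker, Khatri–Rao, and outer products, and $[\![U,V,W]\!]=\sum_r u_r\circ v_r\circ w_r$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

For a tensor $\mathcal T$ with frontal slices $T_i$, put $\mathcal T(c)=\sum_i c_iT_i$ and $\|\mathcal T\|_\sigma=\max_{\|c\|=1}\|\mathcal T(c)\|$. The following inequalities hold with the modes in any order:
$$
\begin{gathered}
\|[\![U,V,W]\!]\|_F\le\|U\|_F\|V\odot W\|,\qquad
\sum_r\|\mathcal T(w_r)v_r\|^2\le\|\mathcal T\|_F^2\|V\odot W\|^2,\\
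\|U\odot W\|\le\|W\operatorname{diag}(\|u_1\|,\dots,\|u_R\|)\|.
\end{gathered}\tag{1.1}
$$
The first two follow by unfolding. The third is Schur's bound for the Hadamard product of two Gram matrices.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-d})$ for every $d$. We write $\varphi\prec\psi$ if, for every fixed $\gamma>0$, $\varphi\le n^\gamma\psi$ w.o.p. We write $\varphi\simeq\psi$ if, for every fixed $\delta>0$, $|\varphi-\psi|\le\delta$ w.o.p.

## 2. PD with known factor matrix

We are given $C\in\mathbb R^{K\times R}$ and
$$\mathcal X=[\![A,B,C]\!]\in\mathbb R^{I\times J\times K}.\tag{2.1}$$
The task is to find $A\odot B$, which determines $A$ and $B$ up to column scaling.

**Theorem 2.1** (see [20, Theorem 4.8]). *Let $I\le J<R$. If*
$$R\le\min\Big(J+\min(K,R),\ \frac{J(I-1)+I(K-1)+1}{I}\Big),$$
*then generically the PD (2.1) with $C$ known is unique and can be computed by linear algebra.*

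A standard dimension argument limits any improvement.

**Proposition 2.2.** *Let $A,B,C$ have independent standard Gaussian entries. If $R(I+J-1)>IJK$, then any measurable function of $(\mathcal X,C)$ equals $A\odot B$ with probability zero.*

*Proof.* Fix $C$ and normalize $a_{1r}=1$. The remaining $R(I+J-1)$ parameters have a density, and $\mathcal X$ is a polynomial function of them. Outside a null set, this function has constant rank smaller than the number of parameters. In local coordinates it is therefore a projection with fibers of positive dimension. The set of correctly recovered parameters meets each fiber at most once, so it is null by Fubini's theorem. ∎

## 3. New conditioning result for PD with a known factor matrix

The linearization of (2.1) sends tangent vectors $m_r$ of the rank-1 matrices to $\sum_r m_r\otimes c_r$. We need a lower bound on this map that stays positive up to the parameter count. The proof combines the pairing estimate of [11, 4], comparison with a smaller Gaussian matrix as in [11, 1], and nonbacktracking polynomials as in [8].

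**Theorem 3.1.** *Fix $y\in(0,1)$ and $\delta>0$. Let $H_1,\dots,H_R$ be subspaces of $\mathbb R^D$, where $D\le K^{O(1)}$, whose orthogonal projectors satisfy $\|\sum_rQ_r\|\le yK$. Let the $c_r$ be independent $N(0,\mathrm{Id}_K/K)$ vectors. Then, w.o.p. as $K\to\infty$, the map*
$$\Gamma:\bigoplus_rH_r\to\mathbb R^D\otimes\mathbb R^K,\qquad(m_r)\mapsto\sum_rm_r\otimes c_r,$$
*satisfies $1-\sqrt y-\delta\le\|\Gamma x\|\le1+\sqrt y+\delta$ for all unit vectors $x$.*

*Proof.* Put $\kappa=\lceil yK\rceil+1$. The matrix $\kappa\,\mathrm{Id}-\sum_rQ_r\succeq\mathrm{Id}$ has integer trace. By the Schur–Horn theorem it is a sum of rank-1 orthogonal projectors. Adjoin the corresponding lines to the family and replace $y$ by $\kappa/K$. We may thus assume
$$\sum_rQ_r=\kappa\,\mathrm{Id},\qquad\mathbb E\,\Gamma^T\Gamma=\mathrm{Id},\qquad\mathbb E\,\Gamma\Gamma^T=y\,\mathrm{Id}.\tag{3.1}$$
Let $\Gamma_0$ be a $K\times\kappa$ matrix with independent $N(0,1/K)$ entries. It is the special case $D=1$, $R=\kappa$.

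*Step 1: polynomials.* Define $W_0=\mathrm{Id}$, $W_1=\Gamma$, and
$$W_{2j}=\Gamma^TW_{2j-1}-W_{2j-2},\qquad W_{2j+1}=\Gamma W_{2j}-yW_{2j-1}.$$
Then $W_{2m}=F_m(\Gamma^T\Gamma)$, where $F_0=1$, $F_1=z-1$, and $F_{m+1}=(z-1-y)F_m-yF_{m-1}$.

Wick's formula expresses the expected trace of an alternating word in $\Gamma^T,\Gamma$ as a sum over pairings of its letters. Substituting $W_j$ for a stretch of $j$ letters ending in $\Gamma$ deletes exactly the pairings that join two adjacent letters of that stretch. This follows by induction: by (3.1), the subtracted term in the recursion is the contribution of the remaining pairings that join the first two letters. Hence $\mathbb E\operatorname{tr}F_m(\Gamma^T\Gamma)^2$ is a sum over a set of pairings that depends only on $m$.

*Step 2: comparison.* Since $\Gamma\Gamma^T=\sum_rQ_r\otimes c_rc_r^T$, each pairing contributes a power of $K$, determined by the pairing, times
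$$\operatorname{tr}\sum Q_{r_1}\cdots Q_{r_{2m}}.\tag{3.2}$$
The sum runs over the indices that are constant on the blocks of a certain partition of $\{1,\dots,2m\}$.

If there are $b$ blocks, the matrix in (3.2) has norm at most $\kappa^b$. To see this, read the product from right to left and store the index of each block in its own copy of $\mathbb R^R$. The first letter of a block acts as $v\mapsto\sum_rQ_rv\otimes e_r$, which has norm $\sqrt\kappa$. The last letter acts as the transpose of this map. Intermediate letters act as $\sum_rQ_r\otimes e_re_r^T$, which has norm at most one. A singleton block acts as $\sum_rQ_r$.

For $\Gamma_0$, expression (3.2) equals $\kappa^b$. Therefore
$$\mathbb E\operatorname{tr}F_m(\Gamma^T\Gamma)^2\le D\,\mathbb E\operatorname{tr}F_m(\Gamma_0^T\Gamma_0)^2.\tag{3.3}$$

*Step 3: location of the spectrum.* For real $z$, write $z=1+y+\sqrt y\,(w+w^{-1})$ with $|w|\ge1$. We have $|w|=1$ exactly when $z\in[(1-\sqrt y)^2,(1+\sqrt y)^2]$, and $w$ is real otherwise. The recursion gives
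$$F_m(z)=y^{m/2}(U_m+\sqrt y\,U_{m-1}),\qquad U_m=w^m+w^{m-2}+\dots+w^{-m}.$$
Thus $|F_m(z)|\le2(m+1)y^{m/2}|w|^m$. If $|w|>1$, then also $|F_m(z)|\ge(1-\sqrt y)y^{m/2}|w|^m$.

Let $t$ be the largest distance from a singular value of $\Gamma_0$ to $[1-\sqrt y,1+\sqrt y]$. By [5, Theorem II.13], $\mathbb P(t>s)\le2e^{-Ks^2/2}$. Every eigenvalue of $\Gamma_0^T\Gamma_0$ has $|w|\le\exp(O(\sqrt t))$. For $m=\lceil\log^2K\rceil$, the right side of (3.3) is consequently at most $K^{O(1)}y^m$.

By Markov's inequality, $\Gamma^T\Gamma$ has an eigenvalue with $|w|\ge1+\delta'$ with probability at most $K^{O(1)}(1+\delta')^{-2m}$. Taking $\delta'>0$ small proves the theorem. ∎

**Corollary 3.2.** *Fix $y\in(0,1)$ and $0<\delta<1-\sqrt y$. Let $A,B$ be any matrices with unit columns such that $\|A\|^2+\|B\|^2\le yK$ and $IJ\le K^{O(1)}$. If $C$ has independent $N(0,1/K)$ entries, then w.o.p., for all $U,V$,*
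$$\|[\![U,B,C]\!]+[\![A,V,C]\!]\|_F\ge(1-\sqrt y-\delta)\,\|U\odot B+A\odot V\|_F.$$

*Proof.* Apply Theorem 3.1 to $H_r=\mathbb R^I\otimes b_r+a_r\otimes\mathbb R^J$, whose projector is at most $a_ra_r^T\otimes\mathrm{Id}+\mathrm{Id}\otimes b_rb_r^T$. ∎

## 4. New approximate recovery result

The main result of this section is Theorem 4.6. It provides estimates of $A$ and $B$ whose columns have an arbitrarily small constant error. We divide the frontal slices into groups, and we form the residual of each group with estimates computed without that group.

### 4.1. Construction of the estimates

Fix $\varepsilon\in(0,1)$ and put $\theta=1-\varepsilon/2$. Choose an integer $T$ so large that
$$L=\lceil2(T+1)/\varepsilon\rceil,\qquad\bar\nu=3\theta^T,\qquad\rho=3\sqrt{L\bar\nu}\quad\text{satisfy}\quad\rho\le\varepsilon/60.\tag{4.1}$$
Until Theorem 5.2 we assume that $I\le J$, that $K=Lk$, that $I,J,K=\Theta(n)$, and that
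$$R=\lfloor(1-\varepsilon)IJK/(I+J)\rfloor.$$
The entries of $A,B,C$ are independent centered Gaussians of variances $1/I$, $1/J$, and $1/k$, respectively. Split $C$ into blocks $C_1,\dots,C_L$ of $k$ rows, with columns $c_{r,g}$, and put $\mathcal X_g=[\![A,B,C_g]\!]$. All columns of $A$, $B$, and $C_g$ have norm $\simeq1$.

For $0\le t\le T$ put
$$\ell_t=L-1-T+t,\qquad\alpha_t=\frac R{Jk\ell_t},\qquad\beta_t=\frac R{Ik\ell_t}.$$
Since $\ell_t\ge\theta L$, we have $\alpha_t+\beta_t\le(1-\varepsilon)/\theta\le\theta$. With $\nu_t=1-p_tq_t$, define
$$p_0=\frac{1-\alpha_0\beta_0}{1+\alpha_0},\quad q_0=\frac{1-\alpha_0\beta_0}{1+\beta_0},\quad p_t=\frac{q_{t-1}}{q_{t-1}+\alpha_t\nu_{t-1}},\quad q_t=\frac{p_{t-1}}{p_{t-1}+\beta_t\nu_{t-1}}.\tag{4.2}$$
These numbers stay in a compact subset of $(0,1)$ as $n$ grows. Moreover, $p_0\ge\frac34(1+\theta/2)^{-1}>\frac12$ and $p_0q_0\ge\frac14$. A direct computation gives
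$$\frac{\nu_t}{1-\nu_t}=(\alpha_tp_{t-1}+\beta_tq_{t-1}+\alpha_t\beta_t\nu_{t-1})\,\frac{\nu_{t-1}}{1-\nu_{t-1}}.$$
Because $1-pq\le(1-p)+(1-q)$, the first factor is at most $\alpha_t+\beta_t\le\theta$. Hence
$$\nu_T\le\bar\nu.\tag{4.3}$$

Algorithm 1 attaches a pair $(\hat A,\hat B)$ to every set $G\subseteq\{1,\dots,L\}$ of size $\ell_t$.

---

**Algorithm 1.** Approximation of the unknown factor matrices.

**Input:** $\mathcal X$ and $C$.

1. For every $G$ of size $\ell_0$ and every $r$, compute a leading pair of singular vectors $(u_r,v_r)$ of
$$Y_r=\ell_0^{-1}\sum_{g\in G}\mathcal X_g(c_{r,g}).$$
Choose the common sign of the pair so that $u_r$ has nonnegative inner product with its counterpart for the first set $G$. Put $\hat a_r=\sqrt{p_0}\,u_r$ and $\hat b_r=\sqrt{q_0}\,v_r$.
2. For $t=1,\dots,T$ and every $G$ of size $\ell_t$, let $(\hat A^{(g)},\hat B^{(g)})$ be the pair attached to $G\setminus\{g\}$. Compute
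$$\mathcal Z_g=\mathcal X_g-[\![\hat A^{(g)},\hat B^{(g)},C_g]\!],\qquad Y_{r,g}=\mathcal Z_g(c_{r,g})+\hat a_r^{(g)}\hat b_r^{(g)T},$$
$$\hat a_r=\frac{p_t}{q_{t-1}\ell_t}\sum_{g\in G}Y_{r,g}\hat b_r^{(g)},\qquad\hat b_r=\frac{q_t}{p_{t-1}\ell_t}\sum_{g\in G}Y_{r,g}^T\hat a_r^{(g)}.$$

**Output:** the $L$ pairs attached to the sets of size $L-1$.

---

In the analysis we instead choose the signs in step 1 so that $\langle u_r,a_r\rangle>0$. If this does not determine the pair, we set it to zero. Lemma 4.5 shows that w.o.p. each such $u_r$ makes an angle less than $\pi/4$ with $a_r$. Any two of them then have positive inner product. The two conventions therefore differ only by a sign on $(\hat a_r,\hat b_r)$ that is the same for all $G$. This sign passes through step 2 and amounts to replacing $(a_r,b_r)$ by $(-a_r,-b_r)$.

Write $\omega=(A,B,C)$. Induction on $t$ gives two properties of the pair attached to $G$.

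**(S1)** It depends only on $A$, $B$, and the blocks $C_g$ with $g\in G$. It is unchanged when a block $C_g$ is replaced by $-C_g$.

**(S2)** It transforms like $(A,B)$ under permutations of the terms, under left multiplication of $A$ or $B$ by an orthogonal matrix, and under the sign changes
$$(a_r,b_r,c_r)\mapsto(\sigma_ra_r,\tau_rb_r,\sigma_r\tau_rc_r),\qquad\sigma_r,\tau_r=\pm1.\tag{4.4}$$

In particular, a statement that holds w.o.p. for one index $r$ holds w.o.p. for all $r$ at once.

### 4.2. Auxiliary results

Give $\omega$ the Frobenius norm and write $\Delta F=F(\omega)-F(\omega')$. For $S\subseteq\{1,\dots,R\}$, the notation $\operatorname{Lip}_S(F)\prec\Lambda$ has the following meaning. For every $\gamma>0$ there is an event $\Omega$, holding w.o.p., such that
$$\|\Delta F\|_F\le n^\gamma\Lambda\|\Delta\omega\|_F$$
whenever $\omega,\omega'\in\Omega$ agree outside the columns $S$ and $\|\Delta\omega\|_F\le\sqrt n\log^2n$. We call $F$ *regular* if this holds with $S=\{1,\dots,R\}$ and $\Lambda=1$.

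**Lemma 4.1.** *Consider at most $e^N$ real functions $f_i$, where $1\le N\le n^2\log^2n$, that satisfy $\operatorname{Lip}_S(f_i)\prec\Lambda$ on common events $\Omega$. Suppose that w.o.p., conditionally on the columns outside $S$, every event $\{f_i\le m_i\}$ has probability at least $1/2$. Then*
$$\max_i(f_i-m_i)\prec\Lambda\sqrt{N/n}.$$

*Proof.* By Markov's inequality, w.o.p. the conditional probability of $\Omega$ is at least $3/4$. Each set $\Omega\cap\{f_i\le m_i\}$ then has conditional probability at least $1/4$. All entries of $\omega$ have variance $\Theta(1/n)$. By Gaussian concentration [14], the distance from $\omega$ to this set exceeds $\sqrt{N/n}\log n$ with probability at most $4\exp(-cN\log^2n)$, for a constant $c>0$. Take a union bound and apply the Lipschitz estimate. ∎

In particular, a regular real function $f$ satisfies $|f-\operatorname{median}f|\prec n^{-1/2}$. Thus, if $f-m\to0$ in probability for deterministic $m$, then $f\simeq m$.

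Consider a matrix function of $\omega$ with $O(n)$ rows and $R$ columns, all of norm at most $2$ w.o.p. We say that it has *type* 1, 2, or 3 if (4.4) multiplies its $r$th column by $\sigma_r$, $\tau_r$, or $\sigma_r\tau_r$, respectively. The matrices $A$, $B$, and $C_g$ are regular and have types 1, 2, and 3.

**Lemma 4.2.** *Let $U,V$ have different types, with $\operatorname{Lip}_S(U_S)\prec\Lambda$ and $\operatorname{Lip}_S(V_S)\prec1$. Then*

(a) *$\|U_S\operatorname{diag}(w)\|\prec\Lambda(\|w\|_\infty+\|w\|/\sqrt n)$, simultaneously for all $w$;*

(b) *$\|U_S\odot V_S\|\prec1+\Lambda(n^{-1/2}+\sqrt{|S|}/n)$.*

*In particular, $\|U\odot V\|\prec1$ if both matrices are regular.*

*Proof.* There are at most $(2R)^s$ vectors $z\in\{0,\pm1\}^S$ with $s$ nonzero entries. Every vector $w$ is a superposition of such vectors:
$$w=\int_0^{\|w\|_\infty}z(t)\,dt,\qquad z_r(t)=\operatorname{sign}(w_r)1_{|w_r|>t},\qquad\int\|z(t)\|\,dt\le(1+\log R)\|w\|.\tag{4.5}$$
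The inequality follows from $\|z(t)\|\le\min(\sqrt R,\|w\|/t)$.

Let $x$ range over a $1/2$-net of the unit sphere. By (4.4), the functions $x^TU_Sz$ have symmetric conditional distributions. Lemma 4.1 with $N=O(n+s\log n)$ gives
$$\|U_Sz\|\prec\Lambda\sqrt s\,(1+\sqrt{s/n}).$$
By (4.5), $\|U_{S'}\|\prec\Lambda(1+\sqrt{|S'|/n})$ for all $S'\subseteq S$ simultaneously. A second use of (4.5) gives (a). The same bounds hold for $V$ with $\Lambda=1$.

Now put $f_z=\|U_S\operatorname{diag}(z)V_S^T\|_F$. The bounds just obtained give $\operatorname{Lip}_S(f_z)\prec\Lambda(1+\sqrt{s/n})$. Since the types differ, the average of $f_z^2$ over the sign changes within $S$ is $\sum_rz_r^2\|u_r\|^2\|v_r\|^2$, which is at most $16s$ w.o.p. Lemma 4.1 therefore applies with $m_z=8\sqrt s$ and $N=O(s\log n)$. It yields
$$f_z\prec\sqrt s\,\big(1+\Lambda(n^{-1/2}+\sqrt s/n)\big),$$
and (b) follows from (4.5). The last assertion uses $R=O(n^2)$. ∎

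**Lemma 4.3.** *Let $U,V$ be regular matrices of types 1 and 2 that do not depend on $C_g$. Then $\mathcal T=[\![U,V,C_g]\!]$ is regular, $\|\mathcal T\|_\sigma\prec1$, and $\|\mathcal T\|_F\prec n$.*

*Proof.* With primes denoting values at $\omega'$,
$$\Delta\mathcal T=[\![\Delta U,V,C_g]\!]+[\![U',\Delta V,C_g]\!]+[\![U',V',\Delta C_g]\!].$$
Lemma 4.2 bounds $\|V\odot C_g\|$ and $\|U'\odot V'\|$. For the mixed product, (1.1) and Lemma 4.2(a) give
$$\|U'\odot C_g\|\le\|U\odot C_g\|+\|C_g\operatorname{diag}(\|\Delta u_r\|)\|\prec1+\|\Delta U\|_F/\sqrt n\prec1.$$
Here we used $\|\Delta\omega\|_F\le\sqrt n\log^2n$. Regularity now follows from (1.1).

The distribution of $\mathcal T$ is symmetric. Applying Lemma 4.1 to $\langle\mathcal T,x\circ y\circ z\rangle$ on nets of the three unit spheres, with $N=O(n)$, gives $\|\mathcal T\|_\sigma\prec1$. Each of the $IJ$ fibers has norm at most $\|\mathcal T\|_\sigma$, so $\|\mathcal T\|_F\prec n$. ∎

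**Lemma 4.4.** *Let $W$ be a regular matrix with $m=\Theta(n)$ rows and $\|W\|_F\prec n$. If its distribution is invariant under left multiplication by orthogonal matrices, then*
$$\big\|WW^T-m^{-1}\|W\|_F^2\,\mathrm{Id}\big\|\prec\sqrt n.$$

*Proof.* The variables $\|W^Tx\|$ with $\|x\|=1$ have a common median $\mu$. By Lemma 4.1, $\big|\|W^Tx\|-\mu\big|\prec1$ on a $1/4$-net. Hence $\|WW^T-\mu^2\mathrm{Id}\|\prec\mu+1$. Taking traces gives $\mu\prec\sqrt n$ and then the assertion. ∎

### 4.3. The initial estimates

We will prove that the pair attached to any set of size $\ell_t$ is regular and satisfies
$$\langle a_r,\hat a_r\rangle\simeq\|\hat a_r\|^2\simeq p_t,\qquad\langle b_r,\hat b_r\rangle\simeq\|\hat b_r\|^2\simeq q_t.\tag{4.6}$$
By (S2), the two matrices then have types 1 and 2.

We use the following result of [3, section 3.1], restated in our scaling. Let $a,b$ be independent uniform unit vectors. Let $N$ be an independent $I\times J$ matrix with independent $N(0,\tau)$ entries, where $\tau I\to\alpha>0$, $\tau J\to\beta>0$, and $\alpha\beta<1$. Then the two largest singular values and the leading singular vectors of $ab^T+N$ satisfy, in probability,
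$$s_1^2\to(1+\alpha)(1+\beta),\quad s_2\to\sqrt\alpha+\sqrt\beta,\quad\langle u,a\rangle^2\to\frac{1-\alpha\beta}{1+\alpha},\quad\langle v,b\rangle^2\to\frac{1-\alpha\beta}{1+\beta}.\tag{4.7}$$
The norm $\|N\|$ has the same limit as $s_2$. The limit of $s_1^2-s_2^2$ is $(1-\sqrt{\alpha\beta})^2>0$.

**Lemma 4.5.** *The pairs with $t=0$ are regular and satisfy (4.6).*

*Proof. Step 1: limits.* We have $Y_r=\sum_sd_sa_sb_s^T$, where $d_s=\ell_0^{-1}\sum_{g\in G}\langle c_{s,g},c_{r,g}\rangle$ and $d_r\simeq1$. Given $c_r$, the other $d_s$ are independent $N(0,d_r/(k\ell_0))$ variables.

Given $a_r$, $B$, and $C$, the matrix $N_r=\sum_{s\ne r}d_sa_sb_s^T$ has independent Gaussian rows with covariance $I^{-1}\sum_{s\ne r}d_s^2b_sb_s^T$. Since $\max_{s\ne r}d_s^2\prec1/n$, Bernstein's inequality on a net shows that this covariance is $(\beta_0/J)(\mathrm{Id}+o(1))$ in spectral norm, in probability. Thus $Y_r$ differs from the model in (4.7) by $o(1)$ in spectral norm. Because of the gap, (4.7) applies to $Y_r$ along every subsequence on which $\alpha_0,\beta_0$ converge.

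Also $\langle u_r,a_r\rangle\langle v_r,b_r\rangle>0$ with probability tending to one, because $u_r^TY_rv_r=s_1>\|N_r\|$.

*Step 2: perturbation.* Lemma 4.3 and the identity
$$\Delta Y_r=\ell_0^{-1}\sum_{g\in G}\big((\Delta\mathcal X_g)(c_{r,g})+\mathcal X_g'(\Delta c_{r,g})\big)\tag{4.8}$$
give $\|\Delta Y_r\|\prec\|\Delta\omega\|_F$. The singular values are therefore regular, and the gap holds w.o.p.

The vector $(u_r,v_r)$ is an eigenvector of $\left[\begin{smallmatrix}0&Y_r\\Y_r^T&0\end{smallmatrix}\right]$. Expanding it in the eigenvectors of the corresponding matrix at $\omega'$ gives
$$\min_\pm\|(u_r,v_r)\mp(u_r',v_r')\|=O\big(\|\Delta Y_rv_r\|+\|\Delta Y_r^Tu_r\|\big).\tag{4.9}$$
Hence the squares and the product of $\langle u_r,a_r\rangle$ and $\langle v_r,b_r\rangle$ are regular. Step 1 and Lemma 4.1 now give (4.6).

In particular, w.o.p. $1\le\langle u_r,a_r\rangle+\langle u_r',a_r'\rangle\le2\|u_r+u_r'\|+\|\Delta a_r\|$. So (4.9) also bounds $\|(\Delta u_r,\Delta v_r)\|$ once $\|\Delta a_r\|$ is added on the right. Square, sum over $r\in S$, and use (4.8) and (1.1). For every $\Lambda\ge1$ we obtain
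$$\kappa_S:=\max_g\big(\|U_S\odot(C_g)_S\|+\|V_S\odot(C_g)_S\|\big)\prec\Lambda\quad\Longrightarrow\quad\operatorname{Lip}_S(U_S,V_S)\prec\Lambda.\tag{4.10}$$

*Step 3: regularity.* Fix $0<\gamma<1/2$ and let $|S|\le n^{2-2\gamma}$. By (4.10) and Lemma 4.2(b), the bound $\kappa_S\prec\Lambda$ implies $\kappa_S\prec1+\Lambda n^{-\gamma}$. The Frobenius norm gives $\kappa_S\prec n$. After $\lceil1/\gamma\rceil$ repetitions we get $\kappa_S\prec1$.

Partitioning the columns into $O(n^{2\gamma})$ such sets gives $\kappa_{\{1,\dots,R\}}\prec n^\gamma$. Since $\gamma$ is arbitrary, $\kappa_{\{1,\dots,R\}}\prec1$. Regularity follows from (4.10). ∎

### 4.4. The updated estimates

**Theorem 4.6.** *In the setting of subsection 4.1, for $0\le t\le T$, the pair attached to any set of size $\ell_t$ is regular and satisfies (4.6).*

*Proof.* We use induction, starting from Lemma 4.5. Fix $G$ of size $\ell_t$, and abbreviate $p_{t-1},q_{t-1},\nu_{t-1}$ to $p,q,\nu$. We treat $\hat A$; the argument for $\hat B$ is the same with the first two modes exchanged.

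*Step 1: regularity.* By Lemma 4.3, $\mathcal Z_g$ is regular, $\|\mathcal Z_g\|_\sigma\prec1$, and $\|\mathcal Z_g\|_F\prec n$. We have
$$\Delta\big(\mathcal Z_g(c_{r,g})\hat b_r^{(g)}\big)=(\Delta\mathcal Z_g)(c_{r,g})\hat b_r^{(g)}+\mathcal Z_g'(\Delta c_{r,g})\hat b_r^{(g)}+\mathcal Z_g'(c_{r,g}')\Delta\hat b_r^{(g)}.$$
Sum the squared norms over $r$. The first term is controlled by (1.1) and $\|\hat B^{(g)}\odot C_g\|\prec1$. The other two are controlled by $\|\mathcal Z_g'\|_\sigma\prec1$. The remaining part $\hat a_r^{(g)}\|\hat b_r^{(g)}\|^2$ of the update is Lipschitz on bounded columns.

Thus $\hat A$ is regular, and it suffices to prove (4.6) in probability for one fixed $r$.

*Step 2: one group.* Put $E_{s,g}=a_sb_s^T-\hat a_s^{(g)}\hat b_s^{(g)T}$. The induction hypothesis gives $\|E_{s,g}\|_F^2\simeq1-2pq+pq=\nu$. Moreover,
$$Y_{r,g}\hat b_r^{(g)}=qa_r+\xi_g+o(1),\qquad\xi_g=\sum_{s\ne r}\langle c_{r,g},c_{s,g}\rangle E_{s,g}\hat b_r^{(g)}.\tag{4.11}$$
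Condition on everything except the $c_{s,g}$ with $s\ne r$. By (S1), $\xi_g$ is a centered Gaussian vector with covariance
$$\Sigma=\frac{\|c_{r,g}\|^2}k\sum_{s\ne r}E_{s,g}\hat b_r^{(g)}\hat b_r^{(g)T}E_{s,g}^T.$$
Lemma 4.2 gives $\|A\odot B-\hat A^{(g)}\odot\hat B^{(g)}\|\prec1$, so $\|\Sigma\|\prec1/n$. By (S2), Lemma 4.4 applies to $[E_{1,g}^T,\dots,E_{R,g}^T]$ and gives $\operatorname{tr}\Sigma\simeq R\nu q/(Jk)$. Consequently, in probability,
$$\|\xi_g\|^2-\ell_t\alpha_t\nu q\to0,\qquad\langle\xi_g,a_r\rangle\to0.\tag{4.12}$$

The vectors $\xi_g$ are dependent, because the estimates used in each one are computed from the other groups. The next two steps show that they are nevertheless almost orthogonal.

*Step 3: a uniform estimate.* Fix $g\ne h$ in $G$. Let $Z_i$ and $Z_j^*$ denote the frontal slices of $\mathcal Z_g$ and $\mathcal Z_h$, respectively. (In steps 3 and 4 the asterisk is only a label.) For $P,P^*\in\mathbb R^{J\times k}$ of spectral norm at most one, put
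$$\Phi(P,P^*)=\sum_{i,j=1}^k\langle Z_iPe_j,\ Z_j^*P^*e_i\rangle.$$
This expression is bilinear in the two tensors. By the Cauchy–Schwarz inequality it is bounded by the product of their Frobenius norms. As a function of $\omega$, its Lipschitz constant is therefore $\prec n$, uniformly in $P,P^*$.

By (S1), replacing $C_g$ by $-C_g$ negates $\mathcal Z_g$ and fixes $\mathcal Z_h$. Hence $\Phi(P,P^*)$ has a symmetric distribution. Apply Lemma 4.1 on $1/4$-nets of the two spectral unit balls, with $N=O(n^2)$. Since $\Phi$ is bilinear in $P,P^*$, this gives
$$\sup_{\|P\|,\|P^*\|\le1}|\Phi(P,P^*)|\prec n^{3/2}.\tag{4.13}$$

*Step 4: two groups.* Write $c=c_{r,g}$ and $c^*=c_{r,h}$. Obtain $\tilde\omega$ from $\omega$ by replacing these two vectors with independent copies. Put
$$\tilde{\mathcal Z}_g=\sum_{s\ne r}E_{s,g}(\tilde\omega)\circ c_{s,g},\qquad\tilde{\mathcal Z}_h=\sum_{s\ne r}E_{s,h}(\tilde\omega)\circ c_{s,h}.$$
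These tensors are functions of $\tilde\omega$, and w.o.p. they differ from $\mathcal Z_g(\tilde\omega)$ and $\mathcal Z_h(\tilde\omega)$ by $O(1)$ in Frobenius norm. They therefore satisfy (4.13) and have $\|\cdot\|_\sigma\prec1$.

Neither $E_{s,g}$, nor $E_{s,g}(\tilde\omega)$, nor $\hat b_r^{(g)}$ depends on $C_g$. Averaging over $C_g$ and using regularity, we get
$$\mathbb E_{C_g}\big\|\xi_g-\tilde{\mathcal Z}_g(c)\hat b_r^{(g)}\big\|^2=\frac1k\sum_{s\ne r}\big\|(E_{s,g}-E_{s,g}(\tilde\omega))\hat b_r^{(g)}\big\|^2\prec\frac1n.$$
The same holds for $h$.

Now condition on $\tilde\omega$. Then $c,c^*$ are independent $N(0,\mathrm{Id}/k)$ vectors. By (S1), $\hat b_r^{(g)}=f(c^*)$ depends only on $c^*$, and $\hat b_r^{(h)}=f^*(c)$ depends only on $c$.

Take $\gamma=1/20$. By regularity and Fubini's theorem, w.o.p. each of $f,f^*$ is $n^\gamma$-Lipschitz and bounded by $2$ on a set of probability $1-o(1)$. Kirszbraun's extension theorem, followed by projection onto the ball of radius $2$, lets us modify them outside these sets so that both bounds hold everywhere. Up to an error tending to zero in probability, $\langle\xi_g,\xi_h\rangle$ then equals
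$$F(c,c^*)=\big\langle\tilde{\mathcal Z}_g(c)f(c^*),\ \tilde{\mathcal Z}_h(c^*)f^*(c)\big\rangle.$$

The gradient of $F$ has norm $O\big(n^{3\gamma}(1+\|c\|)(1+\|c^*\|)\big)$. The Gaussian Poincaré inequality gives $\operatorname{Var}F=O(n^{6\gamma-1})$.

For the mean, put $P=\mathbb E\nabla f$ and $P^*=\mathbb E\nabla f^*$, which have spectral norm at most $n^\gamma$. Integration by parts gives $\mathbb E[c_j^*f(c^*)]=Pe_j/k$ and $\mathbb E[c_if^*(c)]=P^*e_i/k$. With $\tilde\Phi$ formed from the slices of $\tilde{\mathcal Z}_g$ and $\tilde{\mathcal Z}_h$, it follows from (4.13) that
$$\mathbb EF=k^{-2}\tilde\Phi(P,P^*)=O(n^{3\gamma-1/2}).$$
Hence $\langle\xi_g,\xi_h\rangle\to0$ in probability.

*Step 5: conclusion.* Put $\bar\xi=\ell_t^{-1}\sum_{g\in G}\xi_g$. By (4.12) and step 4, $\|\bar\xi\|^2=\alpha_t\nu q+o(1)$ and $\langle\bar\xi,a_r\rangle=o(1)$ in probability. By (4.11), $\hat a_r=(p_t/q)(qa_r+\bar\xi)+o(1)$. Therefore
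$$\langle a_r,\hat a_r\rangle=p_t+o(1),\qquad\|\hat a_r\|^2=\frac{p_t^2(q+\alpha_t\nu)}q+o(1)=p_t+o(1),$$
where the last equality is (4.2). ∎

## 5. New exact recovery result

Small columnwise errors alone do not control the quadratic term in a Gauss–Newton step, because the errors of order $n^2$ terms may align. We therefore restrict the iteration to a convex set on which the relevant Khatri–Rao products are small.

From now on, $(\hat A^{(g)},\hat B^{(g)})$ is the output of Algorithm 1 attached to $\{1,\dots,L\}\setminus\{g\}$. Let $\mathcal K$ be the set of pairs $(A',B')$ such that, for all $g$ and $r$,
$$\|(A'-\hat A^{(g)})\odot C_g\|\le\rho,\qquad\|(B'-\hat B^{(g)})\odot C_g\|\le\rho,\qquad\langle a_r',\hat a_r^{(1)}\rangle=p_T.\tag{5.1}$$
The equations fix the column scaling. Put
$$\lambda_r=\langle a_r,\hat a_r^{(1)}\rangle/p_T\simeq1,\qquad\bar a_r=a_r/\lambda_r,\qquad\bar b_r=\lambda_rb_r,\qquad\bar C=C/\sqrt L.$$

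**Lemma 5.1.** *In the setting of subsection 4.1, the following statements hold w.o.p.*

(a) *Within the affine space defined by the equations in (5.1), $\mathcal K$ contains the Frobenius ball of radius $\rho/10$ about $(\bar A,\bar B)$. The diameter of $\mathcal K$ is $O(n)$.*

(b) *Every difference $(U,V)$ of two points of $\mathcal K$ satisfies $\|U\odot\bar C\|\le2\rho$, $\|V\odot\bar C\|\le2\rho$, and*
$$\|[\![U,\bar B,\bar C]\!]+[\![\bar A,V,\bar C]\!]\|_F\ge\frac\varepsilon5\|(U,V)\|_F.$$

*Proof.* (a) By Theorem 4.6 and (4.3), every column of $W=A-\hat A^{(g)}$ has squared norm $\simeq1-p_T$. This number is at most $\bar\nu$ and is bounded away from zero.

Split the columns into $L$ fixed sets $S$ of nearly equal size. By Lemma 4.4, the sum of the projectors onto the columns of $W_S$ has norm at most
$$(1+o(1))\frac R{LI}\le\theta k.$$
Since $W$ is independent of $C_g$, Theorem 3.1 applies to these lines with $k$ in place of $K$. It gives $\|W_S\odot(C_g)_S\|\le2\max_r\|w_r\|$. Combining the $L$ sets, we obtain
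$$\|(A-\hat A^{(g)})\odot C_g\|\le(2+o(1))\sqrt{L\bar\nu}=(2/3+o(1))\rho.$$
The same argument gives $\|A\odot C_g\|=O(1)$, so replacing $A$ by $\bar A$ changes the left side by $o(1)$. The estimates for $B$ are identical.

Finally, w.o.p. every matrix $U$ satisfies $\frac12\max_r\|u_r\|\le\|U\odot C_g\|\le2\|U\|_F$. The upper bound gives the ball, and the lower bound gives the diameter.

(b) We have $\|U\odot\bar C\|^2\le L^{-1}\sum_g\|U\odot C_g\|^2\le4\rho^2$, and likewise for $V$.

After normalization of their columns, the squared norms of $A$ and $B$ sum to $(1+o(1))(R/I+R/J)\le\theta K$, by Lemma 4.4. Column scaling does not change the tangent spaces in Corollary 3.2. Since $1-\sqrt\theta>\varepsilon/4$, that corollary gives
$$\|[\![U,\bar B,\bar C]\!]+[\![\bar A,V,\bar C]\!]\|_F^2\ge\frac{\varepsilon^2}{16}\sum_r\|u_r\otimes\bar b_r+\bar a_r\otimes v_r\|^2.$$
By (5.1), $u_r\perp\hat a_r^{(1)}$. Hence $|\langle u_r,\bar a_r\rangle|\le\|u_r\|\|\bar a_r-\hat a_r^{(1)}\|\le\|u_r\|/4$. The $r$th summand is thus at least $(3/4-o(1))(\|u_r\|^2+\|v_r\|^2)$. As $3/64>1/25$, the claim follows. ∎

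We count real arithmetic operations and treat the singular value decomposition as a primitive.

**Theorem 5.2.** *Fix $\varepsilon\in(0,1)$ and $M\ge1$. Let $n\le I,J,K\le Mn$, let $A,B,C$ have independent real standard Gaussian entries, and suppose that*
$$R\le(1-\varepsilon)\frac{IJK}{I+J}.$$
*There is a randomized algorithm with the following property, w.o.p. as $n\to\infty$. Given $\mathcal X=[\![A,B,C]\!]$, the matrix $C$, and any $\eta\in(0,1/2)$, it returns $A',B'$ with*
$$\|A'\odot B'-A\odot B\|_F\le\eta.$$
*It uses at most $c(\varepsilon,M)\,(n\log(1/\eta))^{c_0}$ operations, where $c_0$ is an absolute constant.*

*Proof.* We first reduce to the setting of subsection 4.1. Assume $I\le J$. Replace $\varepsilon$ by $\varepsilon/2$, choose $T,L$ by (4.1), and discard fewer than $L$ slices so that $L$ divides $K$. For large $n$ the bound on $R$ still holds. Add independently drawn Gaussian terms until $R=\lfloor(1-\varepsilon)IJK/(I+J)\rfloor$, and rescale. The rescaling changes the required accuracy by a factor $O(n)$.

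Run Algorithm 1 and work on the event of Lemma 5.1. Given $(A',B')\in\mathcal K$, choose $(A'',B'')\in\mathcal K$ that minimizes the convex function
$$\psi(A'',B'')=\big\|[\![A'',B',\bar C]\!]+[\![A',B'',\bar C]\!]-[\![A',B',\bar C]\!]-\mathcal X/\sqrt L\big\|_F\tag{5.2}$$
to within an additive tolerance $\zeta$.

Let $(U',V')$ and $(U'',V'')$ be the differences of these two pairs from $(\bar A,\bar B)$, with Frobenius norms $d'$ and $d''$. The tensor in (5.2) equals
$$[\![U'',\bar B,\bar C]\!]+[\![\bar A,V'',\bar C]\!]+[\![U'',V',\bar C]\!]+[\![U',V'',\bar C]\!]-[\![U',V',\bar C]\!].$$
Lemma 5.1(b) and (1.1) give
$$\psi(A'',B'')\ge(\varepsilon/5-4\rho)d''-2\rho d',\qquad\psi(\bar A,\bar B)\le2\rho d'.$$
Since $(\bar A,\bar B)\in\mathcal K$ and $\rho\le\varepsilon/60$, we conclude that
$$d''\le\frac{4\rho d'+\zeta}{\varepsilon/5-4\rho}\le\frac{d'}2+\frac{8\zeta}\varepsilon.$$

Start from any point of $\mathcal K$ and take $\zeta$ to be a small constant multiple of $\varepsilon\eta/n$. After $O(\log(n/\eta))$ steps, the distance to $(\bar A,\bar B)$ is a small constant multiple of $\eta/n$. All columns are bounded and $\bar A\odot\bar B=A\odot B$, so this gives the required accuracy.

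Algorithm 1 treats at most $2^L$ sets and takes $O(n^5)$ operations. Each convex problem has $O(n^3)$ variables, and a leading singular pair gives a separating hyperplane for any violated norm constraint in (5.1). Lemma 5.1(a) supplies inner and outer radii. The ellipsoid method [10] therefore finds a starting point and solves each problem in a number of operations polynomial in $n$ and $\log(1/\zeta)$. ∎

Algorithm 2 summarizes the construction.

---

**Algorithm 2.** Computation of a Gaussian PD with known factor matrix, based on Theorem 5.2.

**Input:** $\mathcal X$, $C$, $\varepsilon$, and $\eta$.

1. Reduce to the setting of subsection 4.1 and run Algorithm 1.
2. Find a point $(A',B')$ of the set $\mathcal K$ in (5.1).
3. Repeat $O(\log(n/\eta))$ times: replace $(A',B')$ by a minimizer of (5.2) over $\mathcal K$, computed to tolerance $\zeta$.
4. Remove the added terms and undo the rescaling.

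**Output:** $A'$ and $B'$.

---

The event in Theorem 5.2 does not depend on $\eta$. Letting $\eta\to0$ therefore gives exact recovery on that event. By Proposition 2.2, the factor $1-\varepsilon$ cannot be replaced by $1+\varepsilon$, even with unlimited computation.

## 6. Conclusion

For large real Gaussian PDs with comparable dimensions and one known factor matrix, the number of terms that can be computed in polynomial time agrees to first order with the number that can be recovered at all. For cubical tensors this number is $(1-o(1))n^2/2$, compared with the generic bound $2n-2$ of [20].

The constants depend strongly on $\varepsilon$, and we make no claim that Algorithm 2 is practical. We have not treated complex factors, noise, or values of $R$ within a vanishing fraction of the parameter count. It also remains open whether a superlinear number of terms can be computed in polynomial time for cubical tensors whose factors are merely generic.
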